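\documentclass[reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Interlaced Mixing of Some Queues]{On a Square Root Threshold for\\ Interlaced Mixing of Some Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Poisson INAR(1) process is the infinite-server queue observed at integer times. More generally, a stationary birth--death queue with constant arrival rate and concave nondecreasing service rate $d(k)$, $d(0)=0$, is ``interlaced $\rho$-mixing'' if and only if $\inf_{k\ge1}d(k)/\sqrt k>0$. In particular, no stationary $M/M/s$ queue with $s<\infty$ has that property. For the Poisson INAR(1) process with thinning parameter $a$, the best bound on the $n$th interlaced coefficient that is valid for all innovation means is $4a^n/(1+a^n)^2$.
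\end{abstract}

\maketitle

\section{Introduction}\label{sc1}

Bradley \cite{INAR} proved that the strictly stationary INAR(1) processes with Poisson innovations satisfy the $\rho^*$-mixing (``interlaced $\rho$-mixing'') condition. Such a process records, at integer times, the number of customers in an $M/M/\infty$ queue. In that language, the proof in \cite{INAR} uses the fact that no customer ever delays another, so that the customers can be treated one at a time.

What happens if the customers do delay each other? How much service capacity does $\rho^*$-mixing require? For $\rho$-mixing, one sufficiently fast server is enough. It will be shown here that for $\rho^*$-mixing no finite number of servers is enough. Among concave service rates, what is required is exactly that $k$ customers be served at a total rate of order at least $\sqrt k$.

Some background is as follows. Stationary, irreducible, aperiodic Markov chains with finitely many states are $\rho^*$-mixing \cite{B97}. Countable-state chains that are $\rho$-mixing but not $\rho^*$-mixing were given in \cite{B01}, and reversible ones in \cite{B15}. Those chains were built for the purpose; it turns out that the $M/M/1$ queue is already an example. The closest precedent for that fact seems to be in statistical mechanics. Caputo, Martinelli, and Toninelli \cite[Theorem 3.2]{CMT} showed that the heat-bath dynamics for a simple random walk path of length $L$, pinned to a wall, has spectral gap $O(1/L)$ even in the localized phase. We know of no earlier treatment of $\rho^*$-mixing for queues with unbounded waiting room in which customers interact.

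For $\sigma$-fields $\cA$ and $\cB$, let $\rho(\cA,\cB)$ be the supremum of $|\Corr(f,f^*)|$ over $f\in L^2(\cA)$ and $f^*\in L^2(\cB)$. For a strictly stationary sequence $X:=(X_k,k\in\Z)$ and $n\in\N:=\{1,2,\dots\}$, put
\[
\rho^*(X,n):=\sup\rho\bigl(\sigma(X_k,k\in S),\sigma(X_k,k\in T)\bigr),
\]
where $S$ and $T$ range over the nonempty subsets of $\Z$ with $\dist(S,T)\ge n$. Finite sets give the same supremum. One calls $X$ ``$\rho^*$-mixing'' if $\rho^*(X,n)\to0$, and ``$\rho$-mixing'' if the same holds when $S$ is required to precede $T$.

\begin{definition}\label{df1.1}
Suppose $\lambda>0$, and suppose $d(0),d(1),d(2),\dots$ is a concave, nondecreasing sequence with $d(0)=0$ and $\sup_kd(k)>\lambda$. Let $(X_t,t\in\R)$ be the stationary Markov process on $\{0,1,2,\dots\}$ that jumps from $k$ to $k+1$ at rate $\lambda$ and from $k$ to $k-1$ at rate $d(k)$. The Markov chain $X:=(X_k,k\in\Z)$ will be called the ``concave queue'' with rates $\lambda$ and $d$.
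\end{definition}

Every concave queue is reversible. It is also geometrically ergodic (use the Lyapunov function $z^k$, with $z>1$ close to $1$). Hence it is $\rho$-mixing; see \cite{RR}, \cite{RT}, or \cite[Section 1]{B15}. The choice $d(k)=\mu k$ gives the Poisson INAR(1) process with thinning parameter $a=e^{-\mu}$ and innovation mean $\lambda(1-a)/\mu$.

The main result is the following dichotomy.

\begin{theorem}\label{th1.2}
Suppose $X$ is the concave queue with rates $\lambda$ and $d$.

(A) If $\inf_{k\ge1}d(k)/\sqrt k>0$, then $\rho^*(X,n)\to0$ at least exponentially fast.

(B) If $\inf_{k\ge1}d(k)/\sqrt k=0$, then for every $n\in\N$,
\[
\rho^*(X,n)=\rho\bigl(\sigma(X_{jn},\,j\text{ even}),\ \sigma(X_{jn},\,j\text{ odd})\bigr)=1.
\]
\end{theorem}

Part (B) covers every stable $M/M/s$ queue with $s<\infty$, however light the traffic; there $d(k)=\mu\min(k,s)$. If $d(k)=\mu k^\gamma$ with $0<\gamma\le1$, then $X$ is $\rho^*$-mixing if and only if $\gamma\ge1/2$. The case $\gamma=1$ is the theorem in \cite{INAR}.

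Here is a heuristic reason for the square root. Consider a rare excursion to height $k$. Postponing its descent by a time $\delta$ multiplies its likelihood by about $e^{-d(k)\delta}$, so the natural uncertainty in the time of descent is $1/d(k)$. But that time is an average of $k$ departure times, and the even and the odd multiples of $n$ each locate it to within about $n/\sqrt k$. If $d(k)\ll\sqrt k$, the two sets of observations therefore measure nearly the same random quantity.

It was noted in \cite{INAR} that in the INAR(1) case, $\rho^*(X,n)$ has an exponential bound not involving the innovation mean. Our second result identifies the best such bound.

\begin{theorem}\label{th1.3}
Suppose $X$ is a strictly stationary INAR(1) process with Poisson innovations and thinning parameter $a\in(0,1)$. Then for every $n\in\N$,
\[
\rho^*(X,n)\le\frac{4a^n}{(1+a^n)^2}.
\]
For fixed $a$ and $n$, the left side converges to the right side as the innovation mean tends to $0$.
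\end{theorem}

Sections \ref{sc2} and \ref{sc3} contain lemmas. The principal one is Lemma \ref{lm3.1}, an exponential inequality for bridges, on which both parts of Theorem \ref{th1.2} depend. Those parts are proved in Sections \ref{sc4} and \ref{sc5}. Theorem \ref{th1.3} is proved, independently, in Section \ref{sc6}.

\section{Preliminaries}\label{sc2}

Through Section \ref{sc5}, $X$ is a concave queue. Put $g(k):=d(k)-d(k-1)$ and $\mu:=g(1)$. By concavity, $g$ is nonincreasing, $d$ is subadditive, and $kg(k)\le d(k)\le\mu k$. The marginal distribution is $\pi(k)=\pi(0)\lambda^k/(d(1)\cdots d(k))$, and its tail decays at least geometrically. The letters $c,C$ denote positive constants depending only on $\lambda$ and $d$, and $c_n,C_n$ may depend on $n$ as well. Their values may change from line to line. Define
\[
\cE_n:=\sigma(X_{jn},\,j\text{ even}),\qquad \cO_n:=\sigma(X_{jn},\,j\text{ odd}),\qquad \theta(n):=\rho(\cE_n,\cO_n).
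\]

Clearly $\theta(n)\le\rho^*(X,n)$. The first lemma is a converse. Its proof is the ``causality cone'' argument used for quantum spin chains in \cite{AALV}.

\begin{lemma}\label{lm2.1}
For all $n,r\in\N$, one has that $\rho^*(X,2nr)\le\theta(n)^{r-1}$.
\end{lemma}

\begin{proof}
Let $S_0$ and $T$ be finite, with $\dist(S_0,T)\ge2nr$. Let $f_0$ and $f^*$ be centered square-integrable functions of $(X_t,t\in S_0)$ and $(X_t,t\in T)$. For $i=1,\dots,r$, let the $i$th grid consist of the times $jn$ with $j\equiv i\pmod2$, and let $f_i$ be the conditional expectation of $f_{i-1}$ given the process on that grid. Let $I_i$ be the union of those open intervals between consecutive grid points that meet $S_{i-1}$. Let $S_i$ consist of their endpoints together with $S_{i-1}\setminus I_i$.

By the Markov property and induction, $f_i$ is a function of $(X_t,t\in S_i)$ and equals $E(f_{i-1}\mid X_t,t\notin I_i)$. All points of $I_i$ are at distance less than $2ni$ from $S_0$, so $I_i\cap T=\emptyset$. Hence $Ef_0f^*=Ef_1f^*=\dots=Ef_rf^*$. Finally, $\|f_r\|_2\le\theta(n)^{r-1}\|f_0\|_2$.
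\end{proof}

The next lemma reduces $\rho^*$-mixing to a statement about large values. It combines the link between maximal correlation and two-block Gibbs samplers \cite{LWK} with paths of disagreement, as in \cite{BM}.

\begin{lemma}\label{lm2.2}
Suppose there exist $n,H\in\N$ and events $A,B$ such that, almost surely,
\[
\{X_0>H\}\subset A\cup B,\qquad P(A\mid\cE_n)\le2^{-32},\qquad P(B\mid\cO_n)\le2^{-32}.
\]
Then $X$ is $\rho^*$-mixing, with at least exponential rate.
\end{lemma}

\begin{proof}
Put $\kappa:=2^{-15}$. By the Cauchy--Schwarz inequality, applied on $A$ and on $B$,
\begin{equation}\label{eq2.1}
E\bigl(|ff^*|\,1\{X_0>H\}\bigr)\le\kappa\|f\|_2\|f^*\|_2\qquad\text{for }f\in L^2(\cE_n),\ f^*\in L^2(\cO_n).
\end{equation}
This remains true with $n$ replaced by any odd multiple $m$ of $n$, since $\cE_m\subset\cE_n$ and $\cO_m\subset\cO_n$. For fixed $x,y$, the law of $X_0$ given $(X_{-m},X_m)=(x,y)$ tends to $\pi$ as $m\to\infty$. Fix such an $m$ so large that these laws, for $x,y\le H$, have a common component of mass $1-\kappa$. For all $x,y$, realize the conditional law as that of $\Psi(x,y,U)$, with $U$ uniform on $[0,1]$, in such a way that for $U\ge\kappa$ the value is the same for all $x,y\le H$.

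Let $\omega^0$ and $\widetilde\omega^0$ be independent copies of $(X_{jm},j\text{ even})$. Using further independent uniform variables $U_{j,t}$, define
\[
\omega^t_j:=\Psi(\omega^{t-1}_{j-1},\omega^{t-1}_{j+1},U_{j,t})\qquad(t\in\N,\ j\equiv t\!\!\pmod2),
\]
and define $\widetilde\omega^t$ likewise, with the same $U_{j,t}$. For each $t$, the fields $\omega^{t-1}$ and $\omega^t$ together have the law of $(X_{jm},j\in\Z)$.

If $\omega^r_j\ne\widetilde\omega^r_j$, there is a nearest-neighbor path $j(0),\dots,j(r)=j$ with $\omega^t_{j(t)}\ne\widetilde\omega^t_{j(t)}$ for all $t$. At each $t=1,\dots,r$, an event of one of the following five types then occurs:
\[
U_{j(t),t}<\kappa,\qquad\omega^{t-1}_{j(t)\pm1}>H,\qquad\widetilde\omega^{t-1}_{j(t)\pm1}>H.
\]
For a fixed path, a fixed type occurs at $l$ specified times with probability at most $\kappa^l$. For the first type this is clear. For the others, it follows from the Markov property in $t$, since by \eqref{eq2.1} and stationarity each operator
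\[
f(\omega^t)\mapsto1\{\omega^{t-1}_i>H\}\,E\bigl(f(\omega^t)\mid\omega^{t-1}\bigr)
\]
has $L^2$ norm at most $\kappa$. Some type occurs at least $r/5$ times. Summing over types, paths, and sets of times,
\[
P(\omega^r_j\ne\widetilde\omega^r_j)\le5\cdot4^r\kappa^{r/5}=5\cdot2^{-r}.
\]

The operator $\Pi f:=E(E(f\mid\cO_m)\mid\cE_m)$ on the centered elements of $L^2(\cE_m)$ is self-adjoint and nonnegative, with norm $\theta(m)^2$. If $f$ is centered and bounded and depends on finitely many coordinates, then by Jensen's inequality
\[
2\|\Pi^rf\|_2^2\le E\bigl(f(\omega^{2r})-f(\widetilde\omega^{2r})\bigr)^2=O(4^{-r}).
\]
So the spectral measure of $f$ is carried by $[0,1/2]$. Such $f$ are dense, and hence $\theta(m)^2\le1/2$. Now apply Lemma \ref{lm2.1}.
\end{proof}

\section{Three Estimates for Bridges}\label{sc3}

Fix $n\in\N$, and put
\[
Y_j:=X_{jn},\qquad s_j:=Y_j-Y_{j-1},\qquad\xi_j:=s_j-s_{j+1}=2Y_j-Y_{j-1}-Y_{j+1}.
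\]
``Cell $j$'' is the time interval $[(j-1)n,jn]$, and ``block $j$'' is the union of cells $j$ and $j+1$. Given $\cE_n$, the paths in the odd blocks are independent bridges; given $\cO_n$, so are those in the even blocks. Write $P_{xy}$ and $E_{xy}$ for conditioning on $(Y_{-1},Y_1)=(x,y)$.

Define three random measures on $\R$. The measure $N$ gives mass $1$ to each jump time. The measure $V$ gives mass $g(i)$ to the time of each jump between $i-1$ and $i$, in either direction; thus $V$ is the variation of $t\mapsto d(X_t)$. The third is $G(dt):=g(X_t+1)\,dt$. Let $N_j,V_j,G_j$ be the masses of cell $j$. With $w_j(t):=(n-|t-jn|)_+$, define
\begin{gather*}
J_j:=N_j+N_{j+1},\qquad\Gamma_j:=\int w_j\,dV,\qquad\Lambda_j:=\lambda\int w_j\,dG,\\
F_j(\alpha):=\alpha\bigl(\xi_j+\tfrac12\Gamma_j-4\Lambda_j\bigr)-2\alpha^2J_j.
\end{gather*}
Note that $0\le\Lambda_j\le\lambda\mu n^2$.

The proof of the next lemma differentiates the mean of a bridge twice in time. For counting processes, Conforti \cite{Con} related the convexity of that mean to ``reciprocal characteristics''. Here the computation is made for a tilted bridge with jumps in both directions.

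\begin{lemma}\label{lm3.1}
There exists $\alpha_*=\alpha_*(n,\lambda,\mu)>0$ such that $E_{xy}\,e^{F_0(\alpha)}\le1$ for all states $x,y$ and all $\alpha\in[0,\alpha_*]$.
\end{lemma}

\begin{proof}
Choose $\alpha_*\le1/6$ with $e^{\alpha_*n\mu}\le3/2$ and $\alpha_*(\frac12+4\lambda n)\le\frac12$. Omit the subscript $0$. Fix $K>\max(x,y)$, let
\[
Z(\alpha):=E_{xy}\bigl(e^{F(\alpha)}1\{X_t\le K\text{ for }|t|\le n\}\bigr),
\]
and let $Q$ be the probability measure whose $P_{xy}$-density is proportional to the integrand. The variable $J$ has all exponential moments, being at most $|x-y|$ plus twice the number of arrivals. Hence
\begin{equation}\label{eq3.1}
(\log Z)'(\alpha)=E_Q\bigl(\xi+\tfrac12\Gamma-4\Lambda-4\alpha J\bigr).
\end{equation}
Since $Z(0)\le1$ and $K$ can be sent to infinity, it suffices to show that \eqref{eq3.1} is nonpositive.

Put
\[
r_i(t):=\exp\bigl(\tfrac12\alpha w(t)g(i)-2\alpha^2\bigr),\qquad\chi_i(t):=\lambda+d(i)+4\alpha\lambda w(t)g(i+1).
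\]
Let $\mathsf A,\mathsf B$ be the matrices indexed by $\{0,\dots,K\}$ whose nonzero entries are $\mathsf A(i-1,i)=\lambda r_i$ and $\mathsf B(i,i-1)=d(i)r_i$, $1\le i\le K$. Let $\mathsf L:=\mathsf A+\mathsf B-\operatorname{diag}(\chi_i)$. By the Feynman--Kac formula, $Q(X_t=i)=\varphi_t(i)\psi_t(i)$, where the row vector $\varphi$ and the column vector $\psi$ satisfy $\varphi'=\varphi\mathsf L$ and $\psi'=-\mathsf L\psi$ for $t\ne0$, and
\[
\varphi_{0+}(i)=e^{2\alpha i}\varphi_{0-}(i),\qquad\psi_{0-}(i)=e^{2\alpha i}\psi_{0+}(i).
\]
Under $Q$, the mean numbers per unit time of jumps $i-1\to i$ and $i\to i-1$ are
\[
u_i:=\lambda r_i\varphi(i-1)\psi(i)\quad\text{and}\quad v_i:=d(i)r_i\varphi(i)\psi(i-1).
\]
Their totals $u:=\varphi\mathsf A\psi$ and $v:=\varphi\mathsf B\psi$ therefore satisfy
\begin{equation}\label{eq3.2}
u(0-)=e^{2\alpha}u(0+),\qquad v(0+)=e^{2\alpha}v(0-).
\end{equation}

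Put $b_i:=\lambda d(i)r_i^2$ for $1\le i\le K$, and $b_0:=b_{K+1}:=0$. Then $\mathsf{AB}-\mathsf{BA}=\operatorname{diag}(b_{i+1}-b_i)$. From $u'=\varphi(\mathsf A'+\mathsf{LA}-\mathsf{AL})\psi$ and its analog for $v$, one obtains for $t\ne0$ that
\begin{align*}
u'&=\sum_iu_i(\chi_i-\chi_{i-1}+r_i'/r_i)-\sum_iQ(X_t=i)(b_{i+1}-b_i),\\
-v'&=\sum_iv_i(\chi_i-\chi_{i-1}-r_i'/r_i)-\sum_iQ(X_t=i)(b_{i+1}-b_i).
\end{align*}
Here $\chi_i-\chi_{i-1}\ge(1-4\alpha\lambda n)g(i)$ and $|r_i'/r_i|=\alpha g(i)/2$. By concavity $r_{i+1}\le r_i$, and $r_i^2\le3/2$, so $b_{i+1}-b_i\le\frac32\lambda g(i+1)$. With $\gamma(t):=\lambda E_Qg(X_t+1)$, it follows that
\begin{equation}\label{eq3.3}
u'\ge\tfrac12\sum_ig(i)u_i-\tfrac32\gamma,\qquad-v'\ge\tfrac12\sum_ig(i)v_i-\tfrac32\gamma.
\end{equation}

The function $t\mapsto E_QX_t$ is continuous, with derivative $u-v$ for $t\ne0$. Apply Taylor's formula on each side of $0$. By \eqref{eq3.2} and \eqref{eq3.3},
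\begin{align*}
E_Q\xi&=(e^{2\alpha}-1)\,n\bigl(u(0+)+v(0-)\bigr)-\int_{-n}^nw\,(u'-v')\,dt\\
&\le4\alpha n\bigl(u(0+)+v(0-)\bigr)-E_Q\bigl(\tfrac12\Gamma-3\Lambda\bigr).
\end{align*}
Integration by parts and \eqref{eq3.3} also give
\[
n\bigl(u(0+)+v(0-)\bigr)=\int_0^n(u-wu')\,dt+\int_{-n}^0(v+wv')\,dt\le E_Q\bigl(J+\tfrac32\Lambda\bigr).
\]
Since $6\alpha\le1$, these two inequalities show that \eqref{eq3.1} is nonpositive.
\end{proof}

Let $\eta:=\min(1,1/(20\mu))$. For $D\ge1$, call block $j$ ``$D$-regular'' if
\begin{enumerate}
\item[(i)] $J_j\le5|Y_{j+1}-Y_{j-1}|+2\eta D$;
\item[(ii)] $d(X_t)\le4D$ throughout the block; and
\item[(iii)] either $Y_j<\max(Y_{j-1},Y_{j+1})$ or $\xi_j\le\eta D$.
\end{enumerate}
This property is preserved when $D$ is increased.

\begin{lemma}\label{lm3.2}
If $D\ge\max(1,d(x),d(y))$, then
\[
P_{xy}(\text{block $0$ is not $D$-regular})\le C_ne^{-c_nD}.
\]
\end{lemma}

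\begin{proof}
Put $\delta:=|x-y|$ and $r:=\lceil2\delta+\eta D\rceil$. Counting only monotone paths,
\[
P(Y_1=y\mid Y_{-1}=x)\ge e^{-2n(\lambda+D)}\bigl(2n\min(\lambda,\mu)\bigr)^\delta/\delta!.
\]
Given only $Y_{-1}=x$, the probability of at least $r$ arrivals in the block is at most $(2n\lambda)^r/r!$. Its $P_{xy}$-probability is therefore at most $C_n^r\delta!/r!\le C_n^r/\lceil r/2\rceil!$, and hence at most $C_ne^{-r}$.

Suppose there are fewer than $r$ arrivals. Then (i) holds, and $d(X_t)\le d(x)+2d(\delta)+\mu\eta D$ gives (ii). If (iii) fails, then $\xi_0\ge\max(\delta,\eta D)$, so $J_0\le7\xi_0$. With $\alpha:=\min(\alpha_*,1/28)$, this gives $F_0(\alpha)\ge\alpha\eta D/2-C_n$. Lemma \ref{lm3.1} and Markov's inequality finish the proof.
\end{proof}

The last estimate will offset the term $-4\Lambda_j$. It expresses the fact that at high levels a bridge seldom stands still.

\begin{lemma}\label{lm3.3}
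Suppose $d$ is unbounded. There exist constants $h$ and $K_n$, and for each $j$ a function $R_j$ of the path in cell $j$, such that $|R_j|\le K_n$,
\[
E(e^{\beta R_j}\mid Y_{j-1},Y_j)\le1\qquad\text{for }0\le\beta\le1/\mu,
\]
and
\begin{equation}\label{eq3.4}
(5\lambda+1)G_j\le R_j+\tfrac1{12}V_j+K_n1\{X_t<h\text{ somewhere in cell }j\}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\tau$ with $1/\tau\in\N$ and $(5\lambda+1)\tau\le1/24$. Choose $h$ with $\lambda d(h)\tau^2e^{-\mu\tau}\ge2$. Divide the cell into intervals $I$ of length $\tau$. If the path starts $I$ in a state $i\ge h$, put $r_I:=g(i+1)$ if it has no jump in $I$, and $r_I:=-2g(i+1)$ if its jumps in $I$ are exactly one arrival followed by one departure. In all other cases put $r_I:=0$. Let $R_j:=\frac1{24}\sum_Ir_I$.

Given the states at the endpoints of all the intervals, the $r_I$ are independent. If both endpoint states of $I$ equal $i\ge h$, the ratio of the probability of the second case to that of the first is
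\[
\lambda d(i+1)\iint_{0<t<t'<\tau}e^{-g(i+1)(t'-t)}\,dt\,dt'\ge1.
\]
Since $e^z+e^{-2z}\le2$ for $0\le z\le1/24$, the exponential bound follows.

If $I$ contains a jump, then each state $k$ visited in $I$ is entered or left by a jump of $V$-mass at least $g(k+1)$. Hence $G(I)\le\tau V(I)\le\tau(r_I+2V(I))$. If $I$ contains no jump, then $G(I)=\tau r_I$ when the state is at least $h$, and $G(I)\le\tau\mu$ otherwise. Summing over $I$ gives \eqref{eq3.4}.
\end{proof}

\section{Proof of Theorem \ref{th1.2}(A)}\label{sc4}

Choose $c_0>0$ with $d(k)^2\ge4c_0k$ for all $k$. For $k\ge1$ and real $x\ge0$, concavity gives $2\sqrt{c_0x}\le d(\lceil x\rceil)\le d(k)+g(k)x$. Thus $g(k)>0$, and taking $x=d(k)/g(k)$ yields
\begin{equation}\label{eq4.1}
g(k)\ge c_0/d(k)\qquad(k\ge1).
\end{equation}

We shall verify the hypothesis of Lemma \ref{lm2.2}. Two nonnegative random variables will be constructed, with conditional means at most $1$ given $\cE_n$ and $\cO_n$ respectively, whose product is large when $X_0$ is large and the blocks are regular.

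There are two parameters. First $n$ is chosen large, depending only on $\lambda$ and $d$ (see Step 3). Then $L_0$ is chosen large, depending also on $n$. For $L\in\cL:=\{L_0,4L_0,16L_0,\dots\}$ and $j\in\Z$, define
\[
D_j=D_j(L):=L^{1/2}(L^4+|j|)^{1/8},\qquad\alpha_j:=1/D_j.
\]
Then $D_j\ge\max(L_0,|j|^{1/8})$ and $|D_i^4-D_j^4|\le|i-j|$, and one has that
\begin{equation}\label{eq4.2}
2D_j(L)\le D_j(4L)\le4D_j(L),\qquad|D_i-D_j|\le|i-j|\,D_j^{-3}.
\end{equation}
By the Borel--Cantelli lemma, $Y_j=O(\log|j|)$ a.s.\ as $|j|\to\infty$. The exceptional null set will be ignored.

\medskip
\textbf{Step 1.} \textit{Episodes and products.}
Fix $L\in\cL$. Call the index $j$ ``high'' if $d(Y_j)>D_j/5$. Call cell $j$ ``quiet'' if
\[
d(Y_{j-1})\le D_j/10\quad\text{and}\quad s_j\le\eta D_j.
\]
If cell $j$ is quiet, then $j$ is not high, since $\mu\eta\le1/20$. All but finitely many cells are quiet.

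Define ``episodes'' $\{p,\dots,q\}\subset\Z$ from left to right, for as long as possible, as follows. Let $p-1$ be the least high index beyond all previous episodes, and let $q$ be the least index $\ge p$ whose cell is quiet. Note that $p-2$ is never high. Note also that whether $j$ belongs to an episode is determined by $(Y_i,i\le j-1)$. Put
\[
M_j:=\tfrac13\bigl(1+e^{F_j(\alpha_j)}+e^{n\alpha_jR_j}\bigr).
\]
Let $W'(L)$ be the product of the $M_j$ over the odd $j$ belonging to episodes, and $W''(L)$ the product over the even ones.

The variable $M_j$ depends only on the path in block $j$. For large $L_0$, Lemmas \ref{lm3.1} and \ref{lm3.3} give $E(M_j\mid Y_{j-1},Y_{j+1})\le1$. By the Markov property, for odd $j$ the same holds given $\cE_n\vee\sigma(X_t,t\le(j-1)n)$, and similarly for even $j$. Successive conditioning and Fatou's lemma yield
\begin{equation}\label{eq4.3}
E(W'(L)\mid\cE_n)\le1,\qquad E(W''(L)\mid\cO_n)\le1.
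\end{equation}

\medskip
\textbf{Step 2.} \textit{The events $A$ and $B$.}
Let $L'$ be the least $L\in\cL$ such that
\begin{equation}\label{eq4.4}
\max\bigl(d(Y_{j-1}),d(Y_{j+1})\bigr)\le D_j(L)
\end{equation}
for all odd $j$. It is $\cE_n$-measurable. Let $A$ be the event that either some odd block $j$ is not $D_j(L')$-regular, or $W'(L)\ge2^{35}$ for some $L\in\{L',4L',16L',64L'\}$. By Lemma \ref{lm3.2} and \eqref{eq4.3}, for large $L_0$,
\[
P(A\mid\cE_n)\le\sum_jC_ne^{-c_nD_j(L_0)}+4\cdot2^{-35}\le2^{-32}.
\]
Define $L''$ and $B$ in the same way, using even $j$ and $W''$. Then $P(B\mid\cO_n)\le2^{-32}$.

Choose $H$ with $d(H)>D_1(L_0)$. Seeking a contradiction, consider a path outside $A\cup B$ with $X_0>H$. For even $j$, property (ii) of the odd blocks and \eqref{eq4.2} give
\[
d(Y_{j\pm1})\le4D_{j\pm1}(L')\le8D_j(L')\le D_j(64L').
\]
Hence $L''\le64L'$, and likewise $L'\le64L''$. From now on let $L:=\max(L',L'')$. Then \eqref{eq4.4} holds for every $j$, every block $j$ is $D_j$-regular, and
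\begin{equation}\label{eq4.5}
W'(L)W''(L)<2^{70}.
\end{equation}

Since $X_0>H$, one has $L>L_0$. So \eqref{eq4.4} fails for some $j$ when $L$ is replaced by $L/4$, and by \eqref{eq4.2} one of $j\pm1$ is high. Thus there is at least one episode. To contradict \eqref{eq4.5}, it suffices to show that $\prod_{j=p}^qM_j\ge2^{70}$ for every episode.

\medskip
\textbf{Step 3.} \textit{The product over one episode.}
Use $M_q\ge1/3$, and apply the inequality of arithmetic and geometric means to the other factors. This gives
\begin{equation}\label{eq4.6}
\prod_{j=p}^qM_j\ge\tfrac13e^{\Sigma/3},\qquad\text{where }\Sigma:=\sum_{j=p}^{q-1}\bigl(F_j(\alpha_j)+n\alpha_jR_j\bigr).
\end{equation}

First, $s_{p-1}\ge0$. Otherwise, since $p-1$ is high and $p-2$ is not, \eqref{eq4.1} and \eqref{eq4.2} would give
\[
c_0/D_{p-2}\le g(Y_{p-2})\le d(Y_{p-2})-d(Y_{p-1})\le D_{p-2}^{-3},
\]
which is false for large $L_0$. Property (iii) of block $p-1$ now gives
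\begin{equation}\label{eq4.7}
s_p\ge-\eta D_{p-1},\qquad\text{and hence}\qquad d(Y_p)\ge\tfrac3{20}D_{p-1}.
\end{equation}
In particular, cells $p$ and $p+1$ are not quiet, so $q\ge p+2$.

Sum by parts. Using \eqref{eq4.7}, the quietness of cell $q$, and the bounds $|s_j|\le N_j$ and $|\alpha_j-\alpha_{j-1}|\le\alpha_j^2$, one obtains
\begin{equation}\label{eq4.8}
\sum_{j=p}^{q-1}\alpha_j\xi_j=\alpha_ps_p-\alpha_{q-1}s_q+\sum_{j=p+1}^{q-1}(\alpha_j-\alpha_{j-1})s_j\ge-4-\sum_{j=p+1}^{q-1}\alpha_j^2N_j.
\end{equation}

Next, sort the other terms of $\Sigma$ by cells. The end cells $p$ and $q$ contribute at least $-C$. Indeed, their $\Gamma$-terms are nonnegative, and their $\Lambda$- and $R$-terms are at most $C_n/L_0\le1$ in absolute value. Their $J$-terms are bounded because, by (i) and \eqref{eq4.4}, $J_j\le5D_j^2/(4c_0)+2D_j$ for all $j$.

Consider a cell $j$ with $p<j<q$. On it $w_{j-1}+w_j=n$, and $0.9\le\alpha_{j-1}/\alpha_j\le1.1$. Its contribution, including its term on the right side of \eqref{eq4.8}, is therefore at least
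\[
n\alpha_j(0.45\,V_j-5\lambda G_j+R_j)-6\alpha_j^2N_j.
\]
By (ii) and \eqref{eq4.1}, every jump in the cell has $V$-mass at least $c_0\alpha_j/4$. So if $n\ge240/c_0$, then $6\alpha_j^2N_j\le0.1\,n\alpha_jV_j$. By \eqref{eq3.4}, the contribution is then at least
\[
n\alpha_j\bigl(\tfrac14V_j+G_j-K_n1\{X_t<h\text{ somewhere in cell }j\}\bigr).
\]
The cell is not quiet, so at one of its endpoints $d(X_t)\ge\min(L_0/10,d(\lfloor\eta L_0\rfloor))$. For large $L_0$, a visit below $h$ therefore forces $V_j\ge20K_n$. Altogether,
\begin{equation}\label{eq4.9}
\Sigma\ge-C+n\sum_{j=p+1}^{q-1}\alpha_j\bigl(\tfrac15V_j+G_j\bigr).
\end{equation}

Put $D:=D_p$. By \eqref{eq4.2}, $0.99\le D_j/D\le1.01$ whenever $|j-p|\le D^2+2$. If $q-p\le D^2+2$, then by \eqref{eq4.7} and the quietness of cell $q$,
\[
\sum_{j=p+1}^{q-1}V_j\ge d(Y_p)-d(Y_{q-1})\ge D/25.
\]
If instead $q-p>D^2+2$, then the sum in \eqref{eq4.9} includes the cells $p+1,\dots,p+\lceil D^2\rceil$. Each of these has $G_j\ge c_0/(4D_j+\mu)\ge c_0/(5D)$, by (ii) and \eqref{eq4.1}.

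In both cases $\Sigma\ge cn-C$, with $c$ and $C$ independent of $n$ and $L_0$. Choose $n\ge240/c_0$ so that $\frac13e^{(cn-C)/3}\ge2^{70}$. Then \eqref{eq4.6} contradicts \eqref{eq4.5}. Hence $\{X_0>H\}\subset A\cup B$, and Lemma \ref{lm2.2} gives Theorem \ref{th1.2}(A). \qed

\section{Proof of Theorem \ref{th1.2}(B)}\label{sc5}

Fix $n\in\N$. The task is to show that $\theta(n)=1$. Let $k\to\infty$ along a sequence on which $d(k)/\sqrt k\to0$. All assertions below are for large $k$ in that sequence. Put
\[
\bar d:=d(k),\qquad\Theta:=k\log(e+\bar d),\qquad\ell:=\lceil\Theta/\bar d\,\rceil,\qquad\alpha:=k^{-1/2}.
\]
Since $\bar d$ stays above a constant greater than $\lambda$,
\begin{equation}\label{eq5.1}
\log(\bar d/\lambda)\ge c\log(e+\bar d),\qquad\ell/k\le C(e+\bar d)^{-1/2},\qquad\ell\sqrt k/\Theta\to\infty.
\end{equation}

\medskip
\textbf{Step 1.} \textit{Two measurements of one area.}
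Define
\[
h_j:=\tfrac12k+\sqrt k\,(|j|-\ell)_+,\qquad\phi_j:=\log\bigl(1+e^{2\alpha(Y_j-h_j)}\bigr),
\]
and let $\Phi_0$ and $\Phi_1$ be the sums of the $\phi_j$ over even and odd $j$ respectively. They are a.s.\ finite. One has that
\begin{equation}\label{eq5.2}
\sum_{j:\,Y_j\le h_j/2}\phi_j\le\sum_je^{-\alpha h_j}\le(2\ell+3)e^{-\sqrt k/2}\le1.
\end{equation}
Also $\sum_jP(Y_j>h_j/2)\to0$, by the geometric tail of $\pi$. Hence $P(\Phi_i>1)\to0$ for $i=0,1$.

The event that $X_t=k$ for all $t\in[0,\ell n]$ has probability $\pi(k)e^{-(\lambda+\bar d)\ell n}$, and $\pi(k)\ge\pi(0)(\lambda/\bar d)^k$. On that event $\phi_j\ge\sqrt k$ for $0\le j\le\ell$. So there is a constant $C_*>0$, not depending on $k$, such that
\begin{equation}\label{eq5.3}
P(\Phi_i\ge\ell\sqrt k/2)\ge e^{-C_*\Theta}\qquad(i=0,1).
\end{equation}

\medskip
\textbf{Step 2.} \textit{An event of very high probability.}
For $K\in\N$, let $\Omega_K$ be the event that $X_{-3\ell n}\le Kk$, that there are at most $Kk$ arrivals in $[-3\ell n,3\ell n]$, and that $Y_j\le h_j/2$ for all $|j|>2\ell$. These three conditions fail with probabilities at most
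\[
C(\lambda/\bar d)^{(K-1)k},\qquad\Bigl(\frac{6e\lambda n\ell}{Kk}\Bigr)^{Kk},\qquad Ce^{-c\ell\sqrt k}
\]
respectively. (For the first, use $\pi(i)\le(\lambda/\bar d)^{i-k}$ for $i\ge k$. For the third, use $h_j\ge\sqrt k|j|/2$ for $|j|>2\ell$.) By \eqref{eq5.1}, one can fix $K$, not depending on $k$, so that
\begin{equation}\label{eq5.4}
P(\Omega_K^c)\le e^{-2C_*\Theta}.
\end{equation}

\medskip
\textbf{Step 3.} \textit{Neither measurement exceeds the other by much.}
Put
\[
\varepsilon_j:=4\alpha\Lambda_j+2\alpha^2J_j,\qquad\widetilde\phi_j:=\log\bigl(1+e^{2\alpha(Y_j-h_j)-\varepsilon_j}\bigr).
\]
The numbers $\Delta_j:=h_{j-1}+h_{j+1}-2h_j$ are nonnegative and sum to $2\sqrt k$. By Lemma \ref{lm3.1} (dropping $\Gamma_j\ge0$) and the inequality $1+xy\le\sqrt{(1+x^2)(1+y^2)}$,
\begin{align*}
E(e^{\widetilde\phi_j}\mid Y_{j-1},Y_{j+1})&\le1+e^{\alpha\Delta_j}e^{\alpha(Y_{j-1}-h_{j-1})}e^{\alpha(Y_{j+1}-h_{j+1})}\\
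&\le\exp\bigl(\alpha\Delta_j+\tfrac12(\phi_{j-1}+\phi_{j+1})\bigr).
\end{align*}
By the conditional independence of the odd blocks,
\begin{equation}\label{eq5.5}
E\Bigl(\exp\sum_{j\text{ odd}}\widetilde\phi_j\Bigm|\cE_n\Bigr)\le e^{2+\Phi_0}.
\end{equation}

We claim that $\sum_j(\phi_j-\widetilde\phi_j)\le12K+2$ on $\Omega_K$. Each term is at most $\min(\phi_j,\varepsilon_j)$. By \eqref{eq5.2}, the indices with $Y_j\le h_j/2$ contribute at most $1$. The remaining indices have $|j|\le2\ell$ and $Y_j>k/4$. There are at most $3Kk$ jumps in $[-3\ell n,3\ell n]$, so over these indices $\sum J_j\le6Kk$ and $\sum2\alpha^2J_j\le12K$. At most $48K$ of them have $J_j\ge k/8$, and for those we use $\Lambda_j\le C_n$. In each of the other blocks $X_t>k/8$ throughout, so $g(X_t+1)\le8\bar d/k$. Hence over the remaining indices
\[
\sum4\alpha\Lambda_j\le C_nk^{-1/2}\bigl(K+\log(e+\bar d)\bigr)\le1.
\]
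That proves the claim. With $K^*:=e^{12K+4}$, \eqref{eq5.5} and its counterpart for even $j$ now give
\begin{equation}\label{eq5.6}
E(e^{\Phi_1-\Phi_0}1_{\Omega_K}\mid\cE_n)\le K^*,\qquad E(e^{\Phi_0-\Phi_1}1_{\Omega_K}\mid\cO_n)\le K^*.
\end{equation}

\medskip
\textbf{Step 4.} \textit{The test functions.}
We use truncated exponentials, as in the standard derivation of exponential tails from a Poincar\'e inequality (see e.g.\ \cite{AS}). Fix $\delta\in(0,1/2)$ with $4\delta^2K^*<1$, and let
\[
f_i:=\min(e^{\delta\Phi_i},e^{C_*\Theta})\qquad(i=0,1).
\]
Then $f_0$ is $\cE_n$-measurable and $f_1$ is $\cO_n$-measurable. By \eqref{eq5.3} and the last part of \eqref{eq5.1}, $Ef_i^2\ge e^{C_*\Theta}\to\infty$. Also $Ef_i\le e+\|f_i\|_2P(\Phi_i>1)^{1/2}=o(\|f_i\|_2)$. Hence $\Var f_i\sim Ef_i^2$.

If $f_1>f_0$, then $z:=\Phi_1-\Phi_0>0$ and $f_1-f_0\le f_0(e^{\delta z}-1)\le2\delta f_0e^{z/2}$. The same holds with the indices interchanged. By \eqref{eq5.6} and \eqref{eq5.4},
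\[
E(f_1-f_0)^2\le4\delta^2K^*(Ef_0^2+Ef_1^2)+1.
\]
Consequently $2\Cov(f_0,f_1)\ge(1-4\delta^2K^*-o(1))(\Var f_0+\Var f_1)$. Letting $k\to\infty$ gives $\theta(n)\ge1-4\delta^2K^*$. Since $K^*$ does not depend on $\delta$, it follows that $\theta(n)=1$. \qed

\section{Proof of Theorem \ref{th1.3}}\label{sc6}

\textbf{Step 1.} \textit{Reduction to one customer.}
(A reduction of the same kind, for L\'evy processes, is in \cite{CC}.) Let $\nu:=EX_0$, which is the innovation mean divided by $1-a$. In the $M/M/\infty$ queue, record the set $I$ of integer times at which each customer is present. The nonempty sets $I=\{i,\dots,j\}$ form a Poisson process with intensity $\nu m$, where $m$ gives mass $(1-a)^2a^{j-i}$ to $\{i,\dots,j\}$. The variable $X_k$ counts the sets that contain $k$.

For a nonempty finite $S\subset\Z$, let $\mathcal H_S\subset L^2(m)$ consist of the functions of $I\cap S$ that vanish when $I\cap S=\emptyset$. Let $r(S,T)$ be the supremum of $\langle f,f^*\rangle$ over unit vectors $f\in\mathcal H_S$, $f^*\in\mathcal H_T$. Let $\rho_\nu(S,T)$ be the maximal correlation between $(X_k,k\in S)$ and $(X_k,k\in T)$.

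We use the Wiener--It\^o expansion \cite[Chapter 18]{LP}. Every centered square-integrable function of the Poisson process is a sum $\sum_{p\ge1}\mathcal I_p(f_p)$ of multiple integrals with symmetric kernels, and
\[
E\,\mathcal I_p(f)\mathcal I_q(f^*)=1\{p=q\}\,p!\,\nu^p\langle f,f^*\rangle.
\]
Here $p!f_p$ is the expected $p$th order difference of the function under the addition of $p$ points. For a function of $(X_k,k\in S)$, it follows that $f_p\in\mathcal H_S^{\otimes p}$. Unit vectors of $\mathcal H_S^{\otimes p}$ and $\mathcal H_T^{\otimes p}$ have inner product at most $r(S,T)^p$. Hence $\rho_\nu(S,T)\le r(S,T)$.

Conversely, $f\in\mathcal H_S$ defines a bounded random variable $\widehat f$, equal to $f(I)$ if $(X_k,k\in S)$ is the indicator of some $I\cap S$, and to $0$ otherwise. Define $\widehat f^*$ from $f^*\in\mathcal H_T$ likewise. As $\nu\to0$, the probability that two or more of the random sets meet $S\cup T$ is $O(\nu^2)$. So $\Cov(\widehat f,\widehat f^*)=\nu\langle f,f^*\rangle+O(\nu^2)$, and similarly for the variances. Thus $\rho_\nu(S,T)\to r(S,T)$ as $\nu\to0$.

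It remains to show that the supremum of $r(S,T)$ over finite sets with $\dist(S,T)\ge n$ is $4a^n/(1+a^n)^2$.

\medskip
\textbf{Step 2.} \textit{The two ends of an interval.}
The space $\mathcal H_S$ is spanned by the functions
\[
e_{s,s'}:=a^{-(s'-s)/2}\,1\{s,s'\in I\},\qquad s\le s'\text{ in }S.
\]
With $b:=\sqrt a$, summing geometric series gives $\langle e_{s,s'},e_{t,t'}\rangle=b^{|s-t|}b^{|s'-t'|}$. Let $(z_s,s\in\Z)$ be a centered stationary Gaussian sequence with $\langle z_s,z_t\rangle=b^{|s-t|}$. Then $e_{s,s'}\mapsto z_s\otimes z_{s'}$ extends to a linear isometry.

Let $U$ be the unitary shift $z_s\mapsto z_{s+n}$. Whenever $|s-t|\ge n$,
\[
\langle z_s,(U+U^{-1})z_t\rangle=(b^n+b^{-n})\langle z_s,z_t\rangle.
\]
So if $\dist(S,T)\ge n$, unit vectors in the spans of $(z_s,s\in S)$ and $(z_t,t\in T)$ have inner product at most $2/(b^n+b^{-n})$. Passing to tensor squares,
\[
r(S,T)\le\Bigl(\frac2{b^n+b^{-n}}\Bigr)^2=\frac{4a^n}{(1+a^n)^2}.
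\]

For sharpness, let $S:=\{2n,4n,\dots,4Kn\}$ and $T:=S+n$. Let $f$ be the sum of the $e_{s,s'}$ with $s,s'\in S$ and $s\le2Kn<s'$, and let $f^*$ be the sum of the corresponding $e_{s+n,s'+n}$. With $z:=z_{2n}+z_{4n}+\dots+z_{2Kn}$, one has as $K\to\infty$ that
\[
\frac{\langle f,f^*\rangle}{\|f\|\,\|f^*\|}=\Bigl(\frac{\langle z,Uz\rangle}{\|z\|^2}\Bigr)^2\longrightarrow\Biggl(\frac{\sum_{j\text{ odd}}b^{n|j|}}{\sum_{j\text{ even}}b^{n|j|}}\Biggr)^2=\frac{4a^n}{(1+a^n)^2}.
\]
This proves Theorem \ref{th1.3}. \qed

\begin{thebibliography}{99}

\bibitem{AALV} D.~Aharonov, I.~Arad, Z.~Landau, and U.~Vazirani. Quantum Hamiltonian complexity and the detectability lemma. arXiv:1011.3445.

\bibitem{AS} S.~Aida and D.~Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math.\ Res.\ Lett.} 1 (1994) 75--86.

\bibitem{BM} J.~van den Berg and C.~Maes. Disagreement percolation in the study of Markov fields. \emph{Ann.\ Probab.} 22 (1994) 749--763.

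\bibitem{B97} R.C.~Bradley. Every ``lower psi-mixing'' Markov chain is ``interlaced rho-mixing''. \emph{Stochastic Process.\ Appl.} 72 (1997) 221--239.

\bibitem{B01} R.C.~Bradley. A stationary rho-mixing Markov chain which is not ``interlaced'' rho-mixing. \emph{J.\ Theor.\ Probab.} 14 (2001) 717--727.

\bibitem{B15} R.C.~Bradley. On mixing properties of reversible Markov chains. \emph{New Zealand J.\ Math.} 45 (2015) 71--87.

\bibitem{INAR} R.C.~Bradley. On mixing properties of some INAR models. arXiv:1509.09303.

\bibitem{CMT} P.~Caputo, F.~Martinelli, and F.L.~Toninelli. On the approach to equilibrium for a polymer with adsorption and repulsion. \emph{Electron.\ J.\ Probab.} 13 (2008) 213--258.

\bibitem{CC} Y.~Chang and Q.~Chen. On the maximal correlation of some stochastic processes. arXiv:2411.17109.

\bibitem{Con} G.~Conforti. Bridges of Markov counting processes: quantitative estimates. arXiv:1512.01180.

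\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process.} Cambridge University Press, Cambridge, 2017.

\bibitem{LWK} J.S.~Liu, W.H.~Wong, and A.~Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. \emph{Biometrika} 81 (1994) 27--40.

\bibitem{RR} G.O.~Roberts and J.S.~Rosenthal. Geometric ergodicity and hybrid Markov chains. \emph{Electron.\ Commun.\ Probab.} 2 (1997) 13--25.

\bibitem{RT} G.O.~Roberts and R.L.~Tweedie. Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. \emph{J.\ Appl.\ Probab.} 38A (2001) 37--41.

\end{thebibliography}
\end{document}
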